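# FORWARD-BACKWARD EXTENSION THEOREMS FOR STATIONARY LINEAR METHODS IN HILBERT SPACES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a class of everywhere defined, uniformly Lipschitz monotone mappings on Hilbert spaces which is stable under translations, rescalings, direct sums and compressions. Suppose that a stationary linear method finds zeros of the members of $\mathcal A$ at a uniform linear rate $\rho<1$. We prove that, for each $\sigma\in(\rho,1)$, it extends to a method which finds the zero of $A+B$ at the rate $\sigma$, for every $A\in\mathcal A$ and every maximal monotone operator $B$. Each step uses the original number of evaluations of $A$ and one resolvent of $B$. For a sum of mappings from several such classes, each summand keeps its own rate per step. We also transfer polynomial complexity bounds for regularized equations to a strongly convergent anchored scheme. As an application, variational inequalities for symmetric, strongly monotone affine mappings are solved at the Chebyshev rate.

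*2020 Mathematics Subject Classification:* 47H05, 47J25, 65K15.

*Key words and phrases:* Maximal monotone operator, Inverse-strongly monotone mapping, Forward-backward method, Rate of convergence, Strong convergence theorem.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A$ be a monotone mapping and let $B$ be a maximal monotone operator on $H$ with resolvents $J_\lambda=(I+\lambda B)^{-1}$. We study the inclusion
$$0\in Az+Bz, \tag{1.1}$$
which covers variational inequalities and generalized equilibrium problems. Recall that $A$ is $\alpha$-inverse-strongly monotone, where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on its domain. Takahashi, Wong and Yao [17, Theorem 9] obtained the following result.

**Theorem 1.** *Let $C\subset H$ be closed and convex, with $\operatorname{dom}B\subset C$. Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and assume that (1.1) has a solution. Take sequences $\{\lambda_n\}\subset[a,2\alpha]$, where $a>0$, and $\{\alpha_n\}\subset(0,1)$, both of bounded variation, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For $u,x_1\in C$, the iterates*
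$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\lambda_n}(x_n-\lambda_nAx_n)$$
*converge strongly to the solution nearest to $u$.*

Thus a method for the equation $Az=0$ still works when the resolvent of an arbitrary $B$ is inserted. The reason is that $I-\lambda_nA$ is nonexpansive. Faster methods for $Az=0$, such as those of [15, 16, 19], use memory, and this reason does not apply to them. We ask whether a resolvent can be inserted into every such method without slowing it down.

Positive answers are known in several cases, mostly in convex minimization.

- Beck and Teboulle [3] extended Nesterov's method to composite problems.
- Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [18] gave an optimal method for strongly convex composite minimization, together with its stationary limit.
- Bok and Altschuler [4] found a common recipe for composite extensions, whose validity is checked for each method.
- Lan and Ouyang [10] and Lee, Ryu and Yun [12] treated particular sums of two explicitly evaluated mappings.

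The work closest to ours is that of Li, Lestas and Nagahara [13]. For smooth strongly convex functions, they construct projected methods which retain a rate certified by a quadratic Lyapunov function coming from integral quadratic constraints.

In this paper we answer the question for all stationary linear methods on all *admissible* classes. These are the uniformly Lipschitz classes of monotone mappings which are stable under translations, rescalings, direct sums and compressions. We assume neither a potential nor a Lyapunov function. If the method has a uniform rate $\rho$, then for every $\sigma\in(\rho,1)$ it has an extension satisfying
$$\|x_n-z\|\le\frac{2\sigma^n}{1-\sigma}\|x_0-z\|$$
for all maximal monotone $B$ (Theorem 6). Extensions for different classes can be run together, each at its own pace (Theorem 7). If the regularized classes have stationary methods of polynomial complexity, we obtain strong convergence to the point in Theorem 1 with the corresponding rate for the residual (Theorem 9).

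The results have three limitations. The mappings must be defined on the whole space, since evaluation points may leave $\operatorname{dom}B$. The extension comes from a separation argument, so it is not given by a formula in general. For methods whose prescribed coefficients vary from step to step, we preserve the rate per round of simultaneous evaluations, but not per evaluation (Corollary 8).

Several ideas in the proofs have earlier sources. The factorization of multipliers goes back to Zames and Falb [20]. The use of time shifts and separation to prove that a multiplier exists is in the spirit of [14, 9]. Stability under direct sums and compressions is the defining property of matrix convexity [7]. The repeated regularization in Theorem 9 is related to [1, 11].

## 2. Preliminaries

For a maximal monotone operator $S$ we write $J^S_t=(I+tS)^{-1}$. The following facts can be found in [2].

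- The mappings $J^S_t$ and $I-J_t^S$ are nonexpansive.
- The graph of $S$ is sequentially weakly-strongly closed.
- If $Z=S^{-1}0\ne\emptyset$, then $\|u-J^S_tu\|\le\|u-P_Zu\|$, and $J^S_tu\to P_Zu$ as $t\to\infty$. Here $P_Z$ is the metric projection.
- If $A:H\to H$ is monotone and Lipschitz, then $A+B$ is maximal monotone. It has exactly one zero if it is strongly monotone.

The number $\|u-J^S_tu\|$ is nondecreasing in $t$. Indeed, let $a$ and $b$ be its values at $s<t$. Monotonicity and the Schwarz inequality give $(a-b)(a/s-b/t)\le0$, and hence $a\le b$. We also have, for $\mu\ge0$,
$$J_\lambda^{B+\mu(I-u)}x=J^B_{\lambda/(1+\lambda\mu)}\Big(\frac{x+\lambda\mu u}{1+\lambda\mu}\Big), \tag{2.1}$$
where $I-u$ denotes the mapping $x\mapsto x-u$.

Real matrices act on the Hilbert space $H^m$ in the usual way, and a mapping $A:H\to H$ acts on it componentwise. We put $\mathbf 1=(1,\dots,1)^T$. On $\ell^2(\mathbb Z;H^m)$, a series $M(\zeta)=\sum_jM_j\zeta^j$ with summable real matrix coefficients acts by
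$$(MY)_n=\sum_jM_jY_{n-j}.$$
Its adjoint is $M(1/\zeta)^T$. We need the canonical factorization theorem of Gohberg and Krein.

**Lemma 2.** ([8, 5]). *Let $W(\zeta)$ be a square matrix Laurent polynomial whose Hermitian part is positive definite on $|\zeta|=1$. Then*
$$W(\zeta)=W_1(1/\zeta)^TW_2(\zeta),$$
*where $W_1$ and $W_2$ are analytic and invertible near the closed unit disc and $W_1(0)=I$. These factors are unique. In particular, they have real coefficients if $W$ has.*

## 3. Admissible Classes of Monotone Mappings

Let $\mathcal A$ be a class of monotone $L$-Lipschitz mappings $A:H\to H$. Here $L$ is fixed, $H$ ranges over real Hilbert spaces, and some member acts on a nonzero space. We call $\mathcal A$ *admissible* if the following conditions hold.

(C1) If $A\in\mathcal A$, $s>0$ and $z,q\in H$, then $x\mapsto s^{-1}A(sx+z)+q$ belongs to $\mathcal A$.

(C2) If $A_1,A_2\in\mathcal A$, then $A_1\oplus A_2\in\mathcal A$.

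(C3) If $A\in\mathcal A$ acts on $H$ and $V:H'\to H$ is a linear isometry, then the compression $V^*AV$ belongs to $\mathcal A$.

Direct substitution shows that the following classes are admissible:

- the $\alpha$-inverse-strongly monotone mappings;
- the $L$-Lipschitz mappings which are $\mu$-strongly monotone;
- the $L$-Lipschitz mappings which are $n$-cyclically monotone;
- the $L$-Lipschitz gradients of $\mu$-strongly convex functions;
- the affine mappings whose complexified linear part has numerical range in a given nonempty compact convex set, which is symmetric about the real axis and lies in the right half-plane.

If $\mathcal A$ is admissible, then so is $\mathcal A+\mu I$ for $\mu\ge 0$. We put $\mathcal A_0=\{A\in\mathcal A:A0=0\}$.

A *stationary method* is a recursion
$$y_n=Py_{n-1}-QAy_{n-1},\qquad y_n\in H^m, \tag{3.1}$$
where $P$ and $Q$ are real $m\times m$ matrices and $P\mathbf 1=\mathbf 1$. A step needs one evaluation of $A$ for each nonzero column of $Q$, and these evaluations can be made simultaneously. Multistep methods with constant coefficients have this form: earlier points are stored as components, and an earlier value $Ay$ is stored through the point $y-Ay$.

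The method *has rate* $\rho\in(0,1)$ on $\mathcal A$ if there is a constant $K$ such that
$$\|y_n-\mathbf 1z\|\le K\rho^n\|y_0-\mathbf 1z\| \tag{3.2}$$
for all $A\in\mathcal A$, all zeros $z$ of $A$, all $y_0\in H^m$ and all $n\ge0$.

**Lemma 3.** *Let $\mathcal A$ be admissible. For some $t\in[0,L]$, the function $x\mapsto tx$ on $\mathbb R$ is a locally uniform limit of members of $\mathcal A_0$.*

*Proof.* The class is stable under finite convex combinations. Indeed, if $s_i>0$, $\sum s_i=1$ and $Vx=(\sqrt{s_i}\,x)_i$, then
$$\sum_is_iA_i=V^*\Big(\bigoplus_i\sqrt{s_i}\,A_i(\cdot/\sqrt{s_i})\Big)V.$$
By (C3), some $a\in\mathcal A$ acts on $\mathbb R$. Taking Riemann sums, we see that
$$a_R(x)=\frac1R\int_0^R(a(x+s)-a(s))\,ds=\frac1R\int_0^x(a(R+s)-a(s))\,ds$$
is a locally uniform limit of members of $\mathcal A_0$. It differs from $x(a(R)-a(0))/R$ by at most $Lx^2/R$. Now let $R\to\infty$ along a sequence for which $(a(R)-a(0))/R\in[0,L]$ converges. ∎

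The next lemma turns (3.2), which concerns exact trajectories only, into an inequality for arbitrary sequences.

**Lemma 4.** *Let (3.1) have rate $\rho$ on an admissible class $\mathcal A$, and let $\rho<\sigma<1$. There are $k\in\mathbb N$ and a real matrix Laurent polynomial $M(\zeta)=\sum_{|j|\le k}M_j\zeta^j$ with the following property. If $A\in\mathcal A_0$, $Y\in\ell^2(\mathbb Z;H^m)$ and*
$$y_n=\sigma^nY_n,\qquad r_n=y_n-Py_{n-1}+QAy_{n-1},\qquad R_n=\sigma^{-n}r_n,$$
*then*
$$\langle R,MY\rangle\ge\|Y\|^2. \tag{3.3}$$

*Proof.* We call $r_n$ the defect of the sequence $y$. Choose $k$ with $K\rho^k<\sigma^k$. To each $A\in\mathcal A_0$ and each finitely supported $Y$ with $\|Y\|=1$, assign the array
$$\gamma_j^{ab}=\sum_n\langle R_n^a,Y_{n-j}^b\rangle,\qquad |j|\le k,\quad 1\le a,b\le m,$$
where superscripts denote components. Let $\Gamma$ be the set of all these arrays.

Replacing $(A,y)$ by $(sA(\cdot/s),sy)$ multiplies the defect by $s$. Given two pairs, rescale them by $\sqrt\vartheta$ and $\sqrt{1-\vartheta}$ and take their direct sum. The resulting array is the corresponding convex combination. Hence $\Gamma$ is convex.

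We show that $0\notin\overline\Gamma$. Suppose that all entries of the array of $(A,Y)$ have modulus at most $\delta>0$. Take a finite set $S\subset\mathbb Z$ which contains every $s$ such that $Y_{n+s}\ne0$ or $R_{n+s}\ne0$ for some $0\le n\le k$. On $H^S$ put
$$A'=\bigoplus_{s\in S}\sigma^{-s}A(\sigma^s\,\cdot)\in\mathcal A_0,\qquad y'_n=(\sigma^{-s}y_{n+s})_{s\in S}\quad(0\le n\le k).$$
The defect of $y'$ for $A'$ is $r'_n=(\sigma^{-s}r_{n+s})_{s\in S}$. For $1\le n\le k$ and $0\le l\le k$ we have
$$\|y'_l\|=\sigma^l,\qquad |\langle r_n'^{\,a},y_l'^{\,b}\rangle|=\sigma^{n+l}|\gamma_{n-l}^{ab}|\le\delta .$$

Consider the positive operator of finite rank
$$\Theta w=\sum_{l=0}^k\sum_{b=1}^m\langle w,y_l'^{\,b}\rangle y_l'^{\,b}.$$
Let $E$ be the span of its eigenvectors with eigenvalues greater than $\delta$, and let $\Pi$ be the orthogonal projection onto $E$. For $w=(I-\Pi)y_l'^{\,b}$ we have
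$$\|w\|^4=\langle w,y_l'^{\,b}\rangle^2\le\langle\Theta w,w\rangle\le\delta\|w\|^2,$$
so $\|w\|\le\sqrt\delta$. Furthermore,
$$\delta\|\Pi r_n'^{\,a}\|^2\le\langle\Theta r_n'^{\,a},r_n'^{\,a}\rangle\le m(k+1)\delta^2.$$

By (C3), the mapping $A''=\Pi A'|_E$ belongs to $\mathcal A_0$. The defect of $y''_n=\Pi y'_n$ for $A''$ is
$$\Pi r'_n+Q\Pi(A'y''_{n-1}-A'y'_{n-1})=O(\sqrt\delta).$$
Here and in the rest of this paragraph, the implied constants depend only on $P,Q,L$ and $k$. The right side of (3.1) is Lipschitz, so the exact trajectory for $A''$ starting at $y''_0$ is within $O(\sqrt\delta)$ of $y''_k$ at time $k$. From (3.2) we get
$$\sigma^k\le K\rho^k+O(\sqrt\delta).$$
Thus $\delta$ is bounded below by a positive constant, and $0\notin\overline\Gamma$.

By separation in finite dimensions, there are real matrices $M_j$ such that $\sum_{j,a,b}M_j^{ab}\gamma_j^{ab}\ge1$ on $\Gamma$. This is (3.3) for finitely supported $Y$ of norm one. Rescaling removes the normalization. Since $Y\mapsto R$ is Lipschitz on $\ell^2$, the general case follows by density. ∎

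We now say how an input enters a method. An *extension* of (3.1) is given by real matrices $g_0=I,g_1,\dots,g_k$ and real row vectors $\varphi_0,\dots,\varphi_k$. With $b=\sum_jg_jQ\mathbf 1$, we require that
$$\sum_j\varphi_j\mathbf 1=1,\qquad \lambda:=\varphi_0b>0.$$
Given $x_0\in H$ and inputs $\eta_1,\eta_2,\ldots\in H$, the extension computes
$$\begin{cases}
r_n=b\eta_n-\sum_{j=1}^kg_jr_{n-j},\\[2pt]
y_n=Py_{n-1}-QAy_{n-1}+r_n,\\[2pt]
x_n=\sum_{j=0}^k\varphi_jy_{n-j}.
\end{cases}\tag{3.4}$$
For $n\le0$ we set $x_n=x_0$, $y_n=\mathbf 1x_0$, $\eta_n=Ax_0$ and $r_n=Q\mathbf 1Ax_0$. Then (3.4) holds for all $n\in\mathbb Z$.

Let $u_n$ be the value which $x_n$ would take for $\eta_n=0$. It is known before $\eta_n$ is chosen, and
$$x_n=u_n+\lambda\eta_n. \tag{3.5}$$
The input $\eta_1=Ax_0$ gives $x_1=x_0$, so $u_1=x_0-\lambda Ax_0$.

We call the extension *$\sigma$-monotone* on $\mathcal A$ if
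$$\langle Ax_0-Az,x_0-z\rangle+(1-\sigma^2)\sum_{n=1}^N\sigma^{-2n}\langle\eta_n-Az,x_n-z\rangle\ge0 \tag{3.6}$$
for all $A\in\mathcal A$, all $x_0,z\in H$, all $N$ and all inputs. In a weighted mean, the pairs $(x_n,\eta_n)$ then behave like points of the graph of $A$.

**Theorem 5.** *If a stationary method has rate $\rho$ on an admissible class $\mathcal A$, then it has a $\sigma$-monotone extension on $\mathcal A$ for every $\sigma\in(\rho,1)$.*

*Proof.* Take $t$ from Lemma 3 and $M$ from Lemma 4. Passing to the limit, we obtain (3.2) for $Ax=tx$, and also (3.3), first for finitely supported $Y$ and then by density. Hence $P-tQ$ has spectral radius at most $\rho$, and
$$h(\zeta)=I-\sigma^{-1}\zeta(P-tQ)$$
is invertible on the closed unit disc. For $Ax=tx$ we have $R=hY$. By Parseval's identity, the Hermitian part of $W(\zeta)=h(1/\zeta)^TM(\zeta)$ is at least $I$ on the unit circle.

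Apply Lemma 2 and put $G=W_1h^{-1}$ and $F=W_2$. Then
$$M(\zeta)=G(1/\zeta)^TF(\zeta),\qquad G(0)=I.$$
The series $F=(G(1/\zeta)^T)^{-1}M$ has no powers above $k$, and $G(1/\zeta)^T=MF^{-1}$ has no powers below $-k$. So $F$ and $G$ are real polynomials of degree at most $k$, and both are invertible on the closed disc. Inequality (3.3) gives
$$\langle GR,FY\rangle\ge0. \tag{3.7}$$

Let $\Phi=GhF^{-1}$. For $|\zeta|=1$ and $v=F(\zeta)w\ne0$, we have
$$\operatorname{Re}\langle\Phi v,v\rangle=\operatorname{Re}\langle hw,Mw\rangle>0.$$
By the minimum principle for harmonic functions, $\Phi$ has positive definite Hermitian part throughout the disc. Put
$$b=G(\sigma)Q\mathbf 1,\qquad v=F(\sigma)\mathbf 1,\qquad\omega=b^Tv.$$
Since $h(\sigma)\mathbf 1=tQ\mathbf 1$, we get $t\omega=v^T\Phi(\sigma)v>0$. As $t\ge0$, it follows that $\omega>0$ and $b\neq0$. Define
$$g_j=\sigma^jG_j,\qquad\varphi_j=\omega^{-1}\sigma^jb^TF_j.$$
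Then $b=\sum g_jQ\mathbf 1$ and $\sum\varphi_j\mathbf 1=1$. Moreover $\lambda=\omega^{-1}b^T\Phi(0)^{-1}b>0$. So these data form an extension.

To prove (3.6), fix $A,x_0,z,N$ and the inputs. For the mapping $A(\cdot+z)-Az\in\mathcal A_0$, the sequence $y_n-\mathbf 1z$ has defect $r_n-Q\mathbf 1Az$. Put $Y_n=\sigma^{-n}(y_n-\mathbf 1z)$ for $n\le N$. This sequence is square summable.

Let $V_n=(FY)_n$ for $n\le N$ and $V_n=0$ for $n>N$. The series $F^{-1}$ is summable and has only nonnegative powers. Hence $F^{-1}V\in\ell^2$ agrees with $Y$ for $n\le N$, and we use it to continue $Y$. For $n\le N$, (3.4) gives
$$(GR)_n=\sigma^{-n}b(\eta_n-Az),\qquad b^TV_n=\omega\sigma^{-n}(x_n-z).$$
Thus (3.7) becomes
$$\omega\sum_{n\le N}\sigma^{-2n}\langle\eta_n-Az,x_n-z\rangle\ge0.$$
Since $\sum_{n\le0}\sigma^{-2n}=(1-\sigma^2)^{-1}$, this is (3.6). ∎

## 4. Main Results

We first let the resolvent of $B$ choose the inputs.

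**Theorem 6.** *Let $0<\sigma<1$, and take a $\sigma$-monotone extension of a stationary method on an admissible class $\mathcal A$. Such an extension exists whenever the method has a rate $\rho<\sigma$. Let $A\in\mathcal A$ act on $H$, let $B$ be maximal monotone on $H$, and choose the inputs in (3.4) by*
$$x_n=J_\lambda u_n,\qquad\eta_n=\lambda^{-1}(x_n-u_n). \tag{4.1}$$
*Then $A+B$ has exactly one zero $z$, and*
$$\|x_n-z\|\le\frac{2\sigma^n}{1-\sigma}\|x_0-z\|,\qquad\forall n\in\mathbb N. \tag{4.2}$$
*Each step uses one resolvent of $B$ and as many evaluations of $A$ as a step of (3.1).*

*Proof.* For arbitrary $z\in H$, consider the convex function
$$\psi_n(\eta)=\langle\eta-Az,u_n+\lambda\eta-z\rangle,\qquad
\min\psi_n=-\frac{\|u_n-z+\lambda Az\|^2}{4\lambda}. \tag{4.3}$$
Put $e=x_0-z$ and $a=Ax_0-Az$. Use (3.6) with $N=1$ and with the minimizer of $\psi_1$ as input. We get
$$(\sigma^{-2}-1)\|e-\lambda a\|^2\le4\lambda\langle a,e\rangle=\|e+\lambda a\|^2-\|e-\lambda a\|^2,$$
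that is, $\|e-\lambda a\|\le\sigma\|e+\lambda a\|$. It follows that
$$\frac{1-\sigma^2}{4}\|e\|^2\le\lambda\langle a,e\rangle\le\frac{1+\sigma}{1-\sigma}\|e\|^2. \tag{4.4}$$
As $x_0$ and $z$ are arbitrary, $A$ is strongly monotone. Hence $A+B$ has a unique zero, which we now take as $z$.

By (4.1) we have $-\eta_j\in Bx_j$. Since $-Az\in Bz$, it follows that $\langle\eta_j-Az,x_j-z\rangle\le0$ for all $j\ge1$. Apply (3.6) to the inputs $\eta_1,\dots,\eta_{n-1}$ followed by the minimizer of $\psi_n$. With (4.4), this gives
$$\|u_n-z+\lambda Az\|^2\le\frac{4\lambda\sigma^{2n}}{1-\sigma^2}\langle a,e\rangle\le\frac{4\sigma^{2n}}{(1-\sigma)^2}\|e\|^2.$$
Since $z=J_\lambda(z-\lambda Az)$ and $J_\lambda$ is nonexpansive, (4.2) follows. ∎

Next we treat several summands. Apart from a common constant inside the logarithm, the bound on the work for each summand depends only on its own rate.

**Theorem 7.** *For $i=1,\dots,d$, let a stationary method have rate $\rho_i$ on an admissible class $\mathcal A_i$. Let $\sigma_i\in(\rho_i,1)$ and $\sigma=\max_i\sigma_i$. There is a method with the following property. Let $A_i\in\mathcal A_i$ act on $H$, let $B$ be maximal monotone on $H$, and let $z$ be the zero of $A_1+\dots+A_d+B$. For $x_0\in H$ and $\varepsilon\in(0,1)$, the method finds $x$ with $\|x-z\|\le\varepsilon\|x_0-z\|$. It evaluates $A_i$ no more often than*
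$$n_i=1+\left\lfloor\frac{1}{\log(1/\sigma_i)}\log\frac{2\sqrt d}{(1-\sigma)\varepsilon}\right\rfloor$$
*steps of the $i$-th method do, and it uses at most $\sum_in_i$ resolvents of $B$.*

*Proof.* Take $\sigma_i$-monotone extensions with parameters $\lambda_i$, all started at $x_0$. Put
$$\tau_i=\log(1/\sigma_i),\qquad I_n^i=[(n-1)\tau_i,n\tau_i),\qquad\lambda^{-1}=\sum_i\lambda_i^{-1}.$$
We schedule the extensions by a time variable $s\ge0$. For $s\in I_n^i$, let $u_i(s)=u_n^i$ be the point in (3.5) for the $i$-th extension. Define
$$x(s)=J_\lambda\Big(\sum_i\frac\lambda{\lambda_i}u_i(s)\Big),\qquad\eta_i(s)=\frac{x(s)-u_i(s)}{\lambda_i}.$$
At time $n\tau_i$, the $i$-th extension receives as its $n$-th input the mean of $\eta_i$ over $I_n^i$ with weight $e^{2s}$. It then computes $u^i_{n+1}$. All these functions are piecewise constant, and a new resolvent is needed only when some $u_i$ is updated.

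Put $D_i=\langle A_ix_0-A_iz,x_0-z\rangle$, $D=\sum_iD_i$ and
$$E_i(T)=D_i+\int_0^T2e^{2s}\langle\eta_i(s)-A_iz,x(s)-z\rangle\,ds.$$
We have $-\sum_i\eta_i(s)\in Bx(s)$, and hence $\sum_iE_i(T)\le D$. We claim that
$$E_i(T)\ge\frac{e^{2n\tau_i}-e^{2T}}{4\lambda_i}\|u_n^i-z+\lambda_iA_iz\|^2,\qquad T\in I_n^i. \tag{4.5}$$

On $I_l^i$, the inner product in the integral is $\psi_l(\eta_i(s))$, where $\psi_l$ is the function (4.3) for the $i$-th extension. Also
$$\int_{I_l^i}2e^{2s}\,ds=(1-\sigma_i^2)\sigma_i^{-2l}.$$
Replace $\eta_i$ on $[T,n\tau_i)$ by the minimizer of $\psi_n$. This leaves $u_1^i,\dots,u_n^i$ unchanged. Apply Jensen's inequality on each of $I_1^i,\dots,I_n^i$, and then apply (3.6) with the resulting means as inputs. This proves (4.5).

In particular, all $E_i$ are nonnegative, so each is at most $D$. Taking $T=(n-1)\tau_i$ in (4.5), we obtain for $s\in I^i_n$ that
$$\|u_i(s)-z+\lambda_iA_iz\|^2\le\frac{4\lambda_iD}{1-\sigma^2}e^{-2s}.$$
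Now $z=J_\lambda\big(\sum_i\frac{\lambda}{\lambda_i}(z-\lambda_iA_iz)\big)$, and (4.4) gives $\lambda D\le\frac{1+\sigma}{1-\sigma}\|x_0-z\|^2$. By convexity of the squared norm,
$$\|x(s)-z\|^2\le\frac{4d\lambda D}{1-\sigma^2}e^{-2s}\le\frac{4d}{(1-\sigma)^2}e^{-2s}\|x_0-z\|^2.$$
Take $s=\log\big(2\sqrt d/((1-\sigma)\varepsilon)\big)$. By this time the $i$-th extension has computed $u^i_1,\dots,u^i_{n_i}$. ∎

Stationarity can be dropped if simultaneous evaluations are counted as one round.

**Corollary 8.** *Let $\mathcal A$ be admissible. Consider a method with $N$ rounds and $q$ evaluations in total. Suppose that each evaluation point, and the output $\hat x$, equals $x_0$ minus a prescribed linear combination of values of $A$ from earlier rounds. Suppose also that, for some $\varepsilon\in(0,1)$, we have $\|\hat x-z\|\le\varepsilon\|x_0-z\|$ whenever $A\in\mathcal A$ and $Az=0$.*

*Then, for every $\sigma\in(\varepsilon^{1/N},1)$, some method satisfies (4.2) for all $A\in\mathcal A$ and all maximal monotone $B$. Each of its steps uses one resolvent and one round of at most $q$ simultaneous evaluations.*

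*Proof.* At each round, store the starting point $x$, the points $x-Ay$ for the earlier evaluation points $y$, and the current evaluation points. The points stored at the next round are affine combinations of these, minus linear combinations of the new values of $A$. After the last round, restart at the output.

Run $N$ copies of this process, one in each of the $N$ stages, and list the stored points by stage. This is a recursion of the form (3.1), with at most $q$ nonzero columns in $Q$. From any initial state, each copy reaches a restart within $N$ steps. From then on its error contracts by $\varepsilon$ every $N$ steps. Intermediate errors are controlled by the Lipschitz bound. So the recursion has rate $\varepsilon^{1/N}$, and Theorem 6 applies. ∎

**Remark 1.** Condition (C3) cannot be omitted. Let $0<\mu<L$. The mappings $Ax=\mu x+(L-\mu)\Pi x+q$, with $\Pi$ an orthogonal projection, satisfy (C1) and (C2). Two forward steps, of lengths $1/\mu$ and $1/L$, find their zeros exactly.

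Now let $H=\mathbb R^2$, $e=(1,0)$, $q=-e$ and $x_0=0$. Let $B$ be the normal cone of $\mathbb Re$, and let $\Pi$ project onto the line of angle $\vartheta$. Then $z=e/t$, where $t=\mu+(L-\mu)\cos^2\vartheta$. After $n$ rounds of a linear forward-backward method, $\langle x_n,e\rangle$ is an even trigonometric polynomial in $2\vartheta$ of degree less than $n$. So it is a polynomial $\pi(t)$ of degree less than $n$. The relative error is at least $|1-t\pi(t)|$. By Chebyshev's theorem, the maximum of this over $[\mu,L]$ is at least $\big((\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)\big)^n$.

We now return to the situation of Theorem 1, in which the zero need not be unique.

**Theorem 9.** *Let $\mathcal A$ be admissible with Lipschitz constant $L>0$, and let $c>0$ and $1\le\nu\le2$. Suppose that, for every $\mu\in(0,L]$, some stationary method with one evaluation per step has rate $\exp(-c(\mu/L)^{1/\nu})$ on $\mathcal A+\mu I$.*

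*Then there is a scheme with the following property. Let $A\in\mathcal A$, let $B$ be maximal monotone with $Z=(A+B)^{-1}0\ne\emptyset$, and let $u\in H$. The scheme generates $x_k\in H$ and $w_k\in(A+B)x_k$ such that $x_k$ converges strongly to $P_Zu$ and*
$$\|w_k\|\le\tfrac92\,16^{-k}L\|u-P_Zu\|.$$
*The pairs up to index $k$ need at most $C\,16^{k/\nu}$ evaluations of $A$ and resolvents of $B$, where $C$ depends only on $c$. Thus the residual after $n$ evaluations is $O(n^{-\nu})$.*

*Proof.* Put $t_k=16^k/(3L)$. For all $B$ and $u$, we construct a procedure $\mathcal H_k(B,u)$ which returns $(x,w)$ with $w\in(A+B)x$ and
$$\|x+t_kw-u\|\le\tfrac12\|u-J^{A+B}_{t_k}u\|. \tag{4.6}$$
We have $t_kw=(I-J^{A+B}_{t_k})(x+t_kw)$, so (4.6) implies
$$t_k\|w\|\le\tfrac32\|u-J^{A+B}_{t_k}u\|. \tag{4.7}$$

For $k=0$, take $x=J_{t_0}(u-t_0Au)$ and $w=(u-x)/t_0-Au+Ax$. The left side $\delta$ of (4.6) satisfies
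$$\delta\le\tfrac13\|x-u\|\le\tfrac13\big(\delta+\|u-J_{t_0}^{A+B}u\|\big),$$
which gives (4.6).

To define $\mathcal H_{k+1}(B,u)$, put $t=t_{k+1}$, $\mu=1/(2t)$ and $\sigma=\exp(-\frac c2(\mu/L)^{1/\nu})$. Let $N$ be the least integer with $\sigma^{-2N}\ge e^{16}$.

1. Compute $(x,w)=\mathcal H_k(B,u)$.
2. Starting at $x$, make $N$ steps of (4.1) for $A'=A+\mu(I-u)$ and $B'=B+\mu(I-u)$. Let $\bar x$ be the mean of the $N$ iterates with weights $\sigma^{-2n}$.
3. Compute $(x^+,w')=\mathcal H_k(B+t^{-1}(I-u),\bar x)$. Return $x^+$ and $w^+=w'-(x^+-u)/t$.

By (2.1), each resolvent used here reduces to one resolvent of $B$.

The zero of $A'+B'$ is $z=J_t^{A+B}u$. Since $B'$ is $\mu$-strongly monotone, (3.6) and Jensen's inequality give
$$\mu(\sigma^{-2N}-1)\|\bar x-z\|^2\le\langle A'x-A'z,x-z\rangle\le t^{-1}\langle x+tw-u,x-z\rangle.$$
The second inequality uses $w+(x-u)/t\in(A'+B')x$ and the monotonicity of $B'$. Applying (4.7) to step 3, we get
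$$\|x^++tw^+-u\|=t\|w'\|\le24\|\bar x-z\|.$$
As $2\cdot24^2/(e^{16}-1)<1/3000$, we obtain
$$3000\,\|x^++tw^+-u\|^2\le\langle x+tw-u,x-z\rangle. \tag{4.8}$$

Since $x=J_t^{A+B}(x+tw)$, the right side is at most $\|x+tw-u\|^2$. From (4.6), (4.7) and $\|u-J^{A+B}_{t_k}u\|\le\|u-z\|$, we have
$$\|x+tw-u\|\le\big(\tfrac12+15\cdot\tfrac32\big)\|u-z\|=23\|u-z\|.$$
As $23^2/3000<1/4$, this proves (4.6) for $k+1$.

The costs satisfy $n_{k+1}\le2n_k+C'16^{k/\nu}$, where $C'$ depends only on $c$. Since $16^{1/\nu}\ge4$, we get $n_k\le C16^{k/\nu}$. Put $(x_k,w_k)=\mathcal H_k(B,u)$. By step 1, the earlier pairs are computed on the way. The bound for $w_k$ follows from (4.7).

It remains to prove strong convergence. Put $\bar z=P_Zu$, $z_k=J^{A+B}_{t_k}u$, $v_k=x_k+t_kw_k$ and $s_k=\|v_k-u\|$. Then $z_k\to\bar z$ and
$$\|x_k-z_k\|\le s_k\le\tfrac12\|u-\bar z\|.$$
Since $w_k\to0$, every weak cluster point of $\{x_k\}$ lies in $Z$. Hence $\limsup\langle u-\bar z,x_k-\bar z\rangle\le0$. Using
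$$x_k+t_{k+1}w_k-u=16(v_k-u)+15(u-x_k)$$
in (4.8), we get
$$\begin{aligned}3000\,s_{k+1}^2&\le16\langle v_k-u,x_k-z_k\rangle+15\langle u-x_k,x_k-\bar z\rangle+o(1)\\&\le16s_k^2+15\langle u-\bar z,x_k-\bar z\rangle+o(1).\end{aligned}$$
Taking upper limits gives $s_k\to0$. Therefore $x_k\to\bar z$. ∎

## 5. Applications

Let $C$ be a nonempty closed convex subset of $H$. If $B$ is the normal cone of $C$, then $J_\lambda=P_C$ and (1.1) is the variational inequality for $A$ on $C$. More generally, let a bifunction $f$ satisfy conditions (A1)–(A4) of [17]. Its resolvents are those of a maximal monotone operator $B$, and the zeros of $A+B$ are the points $z\in C$ with
$$f(z,y)+\langle Az,y-z\rangle\ge0,\qquad\forall y\in C;$$
see [17, Lemma 17 and the proof of Theorem 18]. So the theorems below apply to both problems.

We begin with Polyak's heavy ball method [16]. Here the extension is explicit, and we may take $\sigma=\rho$.

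**Theorem 10.** *Let $Ax=Tx+q$, where $T$ is self-adjoint and $\mu I\le T\le LI$ with $0<\mu<L$. Let $B$ be maximal monotone and let $z$ be the zero of $A+B$. Put*
$$\rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\qquad\lambda=\frac1{\sqrt{\mu L}}.$$
*Starting from $y_{-1}=y_0=x_0$, define*
$$\begin{cases}x_n=J_\lambda\Big(\dfrac{(1+\rho^2)y_{n-1}-2\rho^2y_{n-2}}{1-\rho^2}-\lambda Ay_{n-1}\Big),\\[8pt] y_n=\rho^2y_{n-2}+(1-\rho^2)x_n.\end{cases}$$
*Then $\|x_n-z\|\le(1+\sqrt{L/\mu})\,\rho^n\|x_0-z\|$ for all $n\in\mathbb N$.*

*Proof.* Put $h=(1-\rho^2)\lambda$. The scheme is (4.1) for the extension
$$y_n=(1+\rho^2)y_{n-1}-\rho^2y_{n-2}-hAy_{n-1}+h\eta_n,\qquad x_n=\frac{y_n-\rho^2y_{n-2}}{1-\rho^2}.$$
We verify (3.6) with $\sigma=\rho$, for arbitrary $z$ and arbitrary inputs. Put
$$Y_n=\rho^{-n}(y_n-z),\qquad S=\frac{(1+\rho^2)I-hT}{2\rho}.$$
Since $h\mu=(1-\rho)^2$ and $hL=(1+\rho)^2$, we have $\|S\|\le1$. Hence
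$$E_n=\|Y_n\|^2+\|Y_{n-1}\|^2-2\langle SY_{n-1},Y_n\rangle\ge0.$$
Furthermore, $E_0=h\langle Ax_0-Az,x_0-z\rangle$ and
$$\begin{aligned}E_n-E_{n-1}&=\langle Y_n-2SY_{n-1}+Y_{n-2},Y_n-Y_{n-2}\rangle\\&=h(1-\rho^2)\rho^{-2n}\langle\eta_n-Az,x_n-z\rangle.\end{aligned}$$
Summation gives (3.6). The result follows from Theorem 6, because $2/(1-\rho)=1+\sqrt{L/\mu}$. ∎

Symmetry is not essential. Let $\Omega$ be a compact convex subset of the open right half-plane which is symmetric about the real axis and has more than one point. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus\Omega$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Put $w_0=\Psi^{-1}(0)$, which is real, and $\rho_\Omega=1/|w_0|$. This is the classical optimal convergence factor for linear equations with spectrum in $\Omega$.

**Theorem 11.** *Let $\mathcal A$ be the class of affine mappings whose complexified linear part has numerical range in $\Omega$. For every $\sigma\in(\rho_\Omega,1)$, some method with one evaluation and one resolvent per step satisfies (4.2) for all $A\in\mathcal A$ and all maximal monotone $B$. No linear method with prescribed coefficients has a uniform rate below $\rho_\Omega$, even for $B=0$.*

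*Proof.* We use the construction of stationary methods from [15]. Fix $\rho\in(\rho_\Omega,\sigma)$. The function $\psi(\zeta)=\zeta\Psi(w_0/\zeta)$ is analytic for $|\zeta|<1/\rho_\Omega$ and has real coefficients. It satisfies $\psi(1)=0$, and $\psi(\zeta)\ne\zeta t$ for $t\in\Omega$. Take a Taylor polynomial of $\psi$ of high degree and subtract its value at $1$. This gives a real polynomial $\pi$ and a number $\delta>0$ such that $\pi(1)=0$ and
$$|\pi(\zeta)-\zeta t|\ge\delta,\qquad|\zeta|\le1/\rho,\quad t\in\Omega.$$
If $T$ is the complexified linear part of $A\in\mathcal A$, the numerical range condition gives $\|(\pi(\zeta)I-\zeta T)^{-1}\|\le1/\delta$ on this disc.

The recursion $\sum_j\pi_jy_{n-j}=Ay_{n-1}$ is a stationary method with one evaluation per step. The generating function of its errors is $(\pi(\zeta)I-\zeta T)^{-1}$ applied to a polynomial of fixed degree. The coefficients of that polynomial are bounded by a fixed multiple of the initial errors. By Cauchy's estimate the method has rate $\rho$, and Theorem 6 applies.

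For the last assertion, let $A$ be multiplication by $t\in\Omega$ on $\mathbb C=\mathbb R^2$. After $n$ rounds, the error is $p_n(t)x_0$, where $\deg p_n\le n$ and $p_n(0)=1$. The maximum principle for $w^{-n}p_n(\Psi(w))$ gives $\max_\Omega|p_n|\ge\rho_\Omega^n$. ∎

Finally we consider gradients. The operator $B$ below need not be a subdifferential.

**Theorem 12.** *For $i=1,\dots,d$, let $f_i:H\to\mathbb R$ be $\mu_i$-strongly convex with $L_i$-Lipschitz gradient, where $0<\mu_i<L_i$. Put $\kappa_i=L_i/\mu_i$ and $\kappa=\max_i\kappa_i$. Let $B$ be maximal monotone and let $\varepsilon\in(0,1)$. Then the distance to the zero of $\sum_i\nabla f_i+B$ can be reduced by the factor $\varepsilon$ with at most*
$$1+\sqrt{\kappa_i}\,\log\frac{4\sqrt{d\kappa}}{\varepsilon}$$
*evaluations of $\nabla f_i$ for each $i$, and at most one resolvent per evaluation. If $d=1$, then (4.2) is attainable for every $\sigma\in(1-\kappa^{-1/2},1)$.*

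*Proof.* On the class of $L$-Lipschitz gradients of $\mu$-strongly convex functions, the triple momentum method [19, Theorem 1] is a stationary method with one evaluation per step and rate $1-\sqrt{\mu/L}$. Its constant does not depend on the dimension. The estimate therefore holds in every Hilbert space, by compression to the span of the zero, the initial state and the finitely many gradients involved.

The last assertion now follows from Theorem 6. For the first, apply Theorem 7 with $\sigma_i=\exp(-\kappa_i^{-1/2})$ and note that $1-\max_i\sigma_i\ge1/(2\sqrt\kappa)$. ∎

**Remark 2.** The threshold $1-\kappa^{-1/2}$ cannot be lowered, even for $B=0$, by the lower bound of Drori and Taylor [6].

**Remark 3.** The triple momentum method also shows that Theorem 9 applies with $\nu=2$ to $L$-Lipschit gradients of convex functions, with $B$ an arbitrary maximal monotone operator. For $\alpha$-inverse-strongly monotone mappings defined on all of $H$, the theorem applies with $L=1/\alpha$ and $\nu=1$, since $I-(L+\mu)^{-1}(A+\mu I)$ is a contraction with constant $L/(L+\mu)$.
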